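# The Extreme Critical Connectivity Radii over All Planar Projections of High Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional data can be segmented by projecting them to a square and connecting nearby points. We determine how far the critical connectivity radius can be moved by choosing the projection after seeing the data, when the data are $n$ independent standard Gaussian points in $\mathbb R^d$. The largest critical radius leaves its typical value at $d\asymp\sqrt n/\log n$. From there until $d\asymp n$ it is asymptotic to $2d\log(n/d)/(In)$, where $I$ is an explicit isoperimetric constant. The smallest critical radius stays typical until $d\asymp n/\log n$, and then passes each smaller value at a sharp threshold. Its exponent is found when $d$ is proportional to $n$. Both transitions occur while every projection still has an asymptotically Gaussian histogram. The second rests on a general theorem: every evenly spread point pattern of probability at least $n^{-(1-\epsilon)d}$ appears in some projection.

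**Contents.** 1. Introduction and Related Works. 2. Procedure. 3. Random Geometric Graphs. 4. Projection Model. 5. Extreme Images: Sharp Threshold and Critical Radius Calculations. 6. Conclusions. 7. Appendix.

## 1. Introduction and Related Works

An image of a high dimensional data set is obtained by projecting the data into a square. Connecting points within distance $r$ divides the image into segments. At a critical value of $r$, one segment acquires a prescribed majority of the points. An unusually large critical radius suggests separate objects, and an unusually small one suggests concentration on a thin structure. However, a data set has many images, and an analyst may look for the most striking one.

In [19], Murphy proposes this critical radius as the boundary between interesting and uninteresting images. Normally distributed, high dimensional data are mapped to the plane and are then treated as uniform points in a square. The choice of map plays no further part. We ask when that choice is harmless, and what it can do otherwise.

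For a single uniform image, the theory is well developed. In [9], it is shown that monotone properties of random geometric graphs have sharp thresholds. In [21] and [20], laws of large numbers and large deviation bounds are proven for the largest component. They place the critical radius at a constant multiple of $n^{-1/2}$.

The search over projections is known as projection pursuit [8]. In [6] and [2], it is shown that all one dimensional projections of Gaussian data have nearly Gaussian empirical distributions when $d=o(n)$, and that this fails when $d\asymp n$. In [17], inner and outer bounds are given for the attainable distributions in any fixed target dimension. In [18] and [11], the distributions attainable by certain classes of algorithms are characterized. In [12, Appendix C], bounds are given for the widest empty slab in a Gaussian sample. In [14], graph-based projection indices are studied numerically.

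The present work differs in the scale that is examined. Connectivity is decided at the distance between neighboring points, which the limiting empirical distribution does not record. We find two transitions inside the range $d=o(n)$, where that distribution is the same for all projections. To our knowledge, neither has been identified before.

In sec. (2), the method is outlined. In sec. (3), the extreme radii are defined and the main theorems are stated. In sec. (4), criteria are proven for an event to occur in no image or in some image. In sec. (5), these criteria are applied to the critical radius.

## 2. Procedure

A planar projection has about $2d$ parameters. At resolution $\delta$ there are therefore about $\delta^{-2d}$ distinguishable images. The results say that, for the events considered, these images behave like independent trials. This is analogous to the local random energy picture of [1].

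To raise the critical radius to $r$, it suffices to empty a band of width $r$ across the square. This has probability about $e^{-Inr}$, which is to be compared with $r^{2d}$. To lower the radius, a positive fraction of the points must be rearranged at scale $n^{-1/2}$. This has probability $e^{-\Theta(n)}$, which is to be compared with $n^{-d}$.

Events are excluded with a net built by random rounding, a device also used in [13]. Events are realized by a second moment computation over all projections, as in [17]. The main difficulty is to control pairs of projections that nearly coincide in one or both coordinates, for events with no product structure. We use Wang's Harnack inequality [23] and Brégman's bound on permanents [3], extended to nonnegative matrices as in [22]. Permanents are used for a related comparison of exchangeable and product laws in [10].

No theorem of [19] is used in the proofs.

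## 3. Random Geometric Graphs

### 3.1 Definitions

Fix $\rho\in(\frac12,1)$ and let $\mathcal B=[0,1]^2$. Limits are taken as $n\to\infty$ with $d=d(n)\ge2$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters. Lebesgue measure is written $|\cdot|$, and $\|Q\|$ is the operator norm of a matrix.

**Definition 1.** For $u\in\mathcal B^n$, the graph $G(u;r)$ joins points at distance at most $r$. The *critical radius* $R(u)$ is the least $r\geq 0$ for which some component has at least $\rho n$ points. Its value for $n$ independent uniform points is denoted $R_n$.

The median of $R_n$ is the radius $r_0$ of [19], with the event there read as a statement about the largest component.

**Definition 2.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$, and let $\gamma_n=\gamma^{\otimes n}$. Let $\Psi:\mathbb R^2\to\mathcal B$ apply the normal distribution function $\Phi$ to each coordinate. Let $X$ be an $n\times d$ matrix of independent standard Gaussians, with rows $X_i$. For $W\in\mathbb R^{d\times2}$ with $W^TW=\mathrm{Id}$, the configuration $\Psi(XW)\in\mathcal B^n$ is an *image* of $X$. The *extreme radii* are
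$$R^+=\max_W R(\Psi(XW)),\qquad R^-=\min_W R(\Psi(XW)).$$

For each fixed $W$, the image consists of $n$ independent uniform points. Adding columns to $X$ only adds images, so $R^+$ increases with $d$ and $R^-$ decreases.

**Definition 3.** Let $\theta(a)$ be the probability that the origin, added to a planar Poisson process of unit intensity, lies in an infinite component at radius $a$. For $y\in(\mathbb R^2)^n$, define the *transport cost*
$$\mathcal T(y)=n\,\mathcal W_2\Big(\frac1n\sum_i\delta_{y_i},\gamma\Big)^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

### 3.2 Some Important Results

**Theorem 4.** *The following facts are known.*

(a) [16], [21], [20, Ch. 10] *The function $\theta$ is continuous, vanishes near $0$ and tends to $1$ at infinity. If $\theta(a)>\rho$, then $\mathbf P(\sqrt nR_n>a)\le e^{-c\sqrt n}$ for large $n$.*

(b) [15] *$\int\mathcal T\,d\gamma_n\le C\log^2(n+1)$.*

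(c) [3] *An $n\times n$ zero-one matrix with at most $k$ ones in each row has permanent at most $(k!)^{n/k}$.*

(d) [4] *A subset of $\mathcal B$ with area in $[x,1-x]$ has perimeter at least $\min\{1,\sqrt{\pi x}\}$ in the interior of $\mathcal B$.*

(e) [7, Ch. 7] *If $W,W'$ are independent uniform orthonormal $2$-frames in $\mathbb R^d$, $d\ge5$, then $Q=W^TW'$ has density $c_d\det(\mathrm{Id}-Q^TQ)^{(d-5)/2}$ on $\{\|Q\|<1\}$, with $c_d=O(d^2)$.*

The bound in (a) is usually stated for a Poisson sample. Conditioning on its size costs only a factor $O(\sqrt n)$.

By lem. (15), there is a unique $a_\rho$ with $\theta(a_\rho)=\rho$. By (a) and lem. (16), $\sqrt nR_n\to a_\rho$ in probability.

### 3.3 The Extreme Radii

**Theorem 5.** *Let $I=\min\{1,\sqrt{\pi(1-\rho)}\}$.*

(a) *$\sqrt nR^+\to a_\rho$ in probability if and only if $d=o(\sqrt n/\log n)$.*

(b) *If $\sqrt n/\log n\ll d\ll n$, then in probability*
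$$\frac{nR^+}{d\log(n/d)}\longrightarrow\frac2I.$$

**Theorem 6.** *For every $a>0$, the limit*
$$J(a)=-\lim_{n\to\infty}\frac1n\log\mathbf P(\sqrt nR_n\le a)$$
*exists. It is finite, continuous, and positive exactly when $a<a_\rho$. For $0<a<a_\rho$ and $\epsilon>0$,*
$$\mathbf P(\sqrt nR^-\le a)\longrightarrow\begin{cases}0,&d\le(1-\epsilon)J(a)\,n/\log n,\\1,&d\ge(1+\epsilon)J(a)\,n/\log n.\end{cases}$$
*In particular, $\sqrt nR^-\to a_\rho$ in probability if and only if $d=o(n/\log n)$.*

**Theorem 7.** *If $d/n\to\kappa\in(0,\rho)$, then in probability*
$$\frac{\log(1/R^-)}{\log n}\longrightarrow\min\Big\{1,\frac{\rho}{2(\rho-\kappa)}\Big\}.$$
*If $d\ge\lceil\rho n\rceil+2$, then $R^-=0$.*

Thus $R^-=n^{-1+o(1)}$ on the whole interval $\rho/2\le\kappa<\rho$. The three theorems are proven in sec. (5).

## 4. Projection Model

### 4.1 Definitions

**Definition 8.** For a $2\times2$ matrix $Q$ with $\|Q\|<1$, let $(Y_i,Y_i')$, $i\le n$, be independent jointly Gaussian pairs with marginals $\gamma$ and $\mathbf E[Y_iY_i'^T]=Q$. For $f\in L^2(\gamma_n)$, put
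$$K_f(Q)=\mathbf E[f(Y)f(Y')],\qquad D=\det(\mathrm{Id}-Q^TQ)^{-1/2}.$$

The density of $(Y_1,Y_1')$ with respect to $\gamma\otimes\gamma$ is
$$M(z,y)=D\exp\Big(\tfrac12|z|^2-\tfrac12(z-Qy)^T(\mathrm{Id}-QQ^T)^{-1}(z-Qy)\Big).$$
Exchanging the roles of the two variables gives
$$M(z,y)\le De^{|y|^2/2}.\tag{1}$$
If $f_j$ is the Hermite component of $f$ of degree $j$, then
$$K_f(Q)\le\sum_{j\ge0}\|Q\|^j\|f_j\|_2^2,\tag{2}$$
with equality when $Q$ is a nonnegative multiple of the identity.

### 4.2 Excluding an Event

**Lemma 9.** *Suppose $d\ge n^{1/4}$, $\delta\to0$, $n\delta^2=O(d)$ and $\lambda=\lambda(n)\ge1$. Let $B\subset\mathcal B^n$. Let the Borel set $B^+$ contain every configuration obtained from a member of $B$ by moving at most $4ne^{-\lambda^2}$ points arbitrarily and the others by at most $\lambda\delta$. If $|B^+|\le\delta^{(2+\epsilon)d}$ for a fixed $\epsilon>0$, then w.h.p. no image lies in $B$.*

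**Proof.** Let $\mathcal N$ be the set of matrices in $(\delta/\sqrt d)\mathbb Z^{d\times2}$ within Frobenius distance $\sqrt2\delta$ of an orthonormal frame. Comparing volumes shows that $\mathcal N$ has at most $(C/\delta)^{2d}$ elements.

W.h.p. $|X_i|^2\le2d$ for all $i$. Fix such an $X$ and any $W$. Round the entries of $W$ independently and without bias to neighboring lattice values, obtaining $V\in\mathcal N$. By Hoeffding's inequality, each entry of $X(V-W)$ exceeds $\lambda\delta$ in absolute value with probability at most $2e^{-\lambda^2}$. Hence, for some $V$, at most $4ne^{-\lambda^2}$ rows contain such an entry. Since $\Psi$ is $\frac12$-Lipschitz, $\Psi(XW)\in B$ implies $\Psi(XV)\in B^+$.

For fixed $V\in\mathcal N$, the rows of $XV$ have covariance $\Sigma=\mathrm{Id}+O(\delta)$. For fixed $p>1$, the logarithm of the $L^p(\gamma)$ norm of $dN(0,\Sigma)/d\gamma$ is smooth near $\Sigma=\mathrm{Id}$ and has its minimum $0$ there. It is therefore $O(\delta^2)$. By Hölder's inequality, the probability that $\Psi(XV)\in B^+$ for some $V\in\mathcal N$ is at most
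$$(C/\delta)^{2d}\,|B^+|^{1-1/p}\,e^{C_pn\delta^2}.$$
This tends to zero if $p$ is large. ∎

**Corollary 10.** *Let $d\ge n^{1/4}$, and fix $\epsilon>0$ and $0<a<a'$.*

(a) *If $\mathbf P(\sqrt nR_n>a)\le n^{-(1+\epsilon)d}$, then w.h.p. $\sqrt nR^+\le a'$.*

(b) *If $\mathbf P(\sqrt nR_n\le a')\le n^{-(1+\epsilon)d}$, then w.h.p. $\sqrt nR^->a$.*

**Proof.** Take $\delta=n^{-1/2}/\log n$ and $\lambda^2=2\log n$. No point is moved arbitrarily, and $R$ changes by at most $2\lambda\delta=o(n^{-1/2})$. ∎

### 4.3 Realizing an Event

**Lemma 11.** *Let $d\to\infty$, and let $f=f^{(n)}$ be probability densities with respect to $\gamma_n$. Suppose that, for a fixed $\epsilon>0$ and uniformly over almost all $Q$,*
$$\log K_f(Q)\le\begin{cases}o(1)\,(1+d\|Q\|^2),&\|Q\|\le\frac12,\\(1-\epsilon)\,d\log D,&\|Q\|>\frac12.\end{cases}\tag{3}$$
*If $\int_{A_n}f\,d\gamma_n\to1$, then w.h.p. $XW\in A_n$ for some $W$.*

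**Proof.** Let $Z=\int f(XW)\,dW$, where $dW$ is the uniform probability measure on frames. Then $\mathbf EZ=1$ and $\mathbf EZ^2=\mathbf EK_f(Q)$, with $Q$ as in thm. (4e).

The region $\|Q\|>\frac12$ contributes at most $Cd^2(4/3)^{-(\epsilon d-5)/2}=o(1)$. Since $D\ge e^{\|Q\|^2/2}$, the region $L/\sqrt d<\|Q\|\le\frac12$ contributes at most $C\int_{\|x\|>L}e^{-\|x\|^2/4}dx$, an integral over $2\times2$ matrices. For fixed $L$, the remaining region contributes at most $1+o(1)$. Letting $L\to\infty$ shows that $Z\to1$ in $L^2$.

The part of $Z$ coming from frames with $XW\notin A_n$ has mean $o(1)$. So the other part is positive w.h.p. ∎

### 4.4 Evenly Spread Events

**Theorem 12.** *Fix $\alpha>0$, $\epsilon\in(0,1)$ and $0<\eta\le\min\{\epsilon/6,\alpha/20\}$. Suppose $\alpha n/\log n\le d\le n$. Let $A_n\subset(\mathbb R^2)^n$ be Borel sets, invariant under relabeling of the points, such that*

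(i) *$\sup_{y\in A_n}\mathcal T(y)=o(\sqrt d)$;*

(ii) *every $y\in A_n$ has at most $(1+\eta)n\gamma(E)+n^\eta$ points in every solid ellipse $E$.*

*If $\gamma_n(A_n)\ge n^{-(1-\epsilon)d}$, then w.h.p. $XW\in A_n$ for some $W$.*

**Proof.** We verify (3) for $f=1_{A_n}/\gamma_n(A_n)$. Write $q=\|Q\|$, and assume that $Q$ is invertible.

*Case 1: $q\le1-d^{-1/2}$.* Let $Ph(y)=\mathbf Eh(\sqrt q\,y+\sqrt{1-q}\,G)$ with $G\sim\gamma_n$, and take $h=Pf$. By (2), $K_f(Q)\le\|h\|_2^2$. Shifting the Gaussian and applying Cauchy–Schwarz gives the Harnack inequality
$$(Ph(y))^2\le P(h^2)(y')\exp\Big(\frac{q|y-y'|^2}{1-q}\Big).$$

The set $\mathcal G=\{\mathcal T\le\log^3n\}$ has measure $1-o(1)$ by thm. (4b). By (i), any $y\in A_n$ and $y'\in\mathcal G$ satisfy $|y-y'|^2\le t$ after relabeling, where $t=o(\sqrt d)$. The function $P(h^2)$ is invariant under relabeling. Averaging over $y'\in\mathcal G$ therefore yields
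$$\|h\|_2^4=\Big(\int f\,Ph\,d\gamma_n\Big)^2\le\sup_{A_n}(Ph)^2\le\frac{\|h\|_2^2}{\gamma_n(\mathcal G)}\,e^{qt/(1-q)}.$$
Thus $\log K_f(Q)\le o(1)+qt/(1-q)$. This is $o(1)(1+dq^2)$ for $q\le\frac12$, and $o(d)$ throughout the case. Since $\log D\ge c$ for $q>\frac12$, (3) holds.

*Case 2: $q>1-d^{-1/2}$ and $D\le n^{1-3\eta}$.* Conditioning on $Y=z$ and using the invariance of $A_n$,
$$K_f(Q)\le\sup_z\int f(y)\prod_iM(z_i,y_i)\,d\gamma_n(y)\le\sup_z\sup_{y\in A_n}\frac{\operatorname{per}\big(M(z_i,y_j)\big)}{n!}.$$
Put $H=n^{1-2\eta}$ and $m_{ij}=\min\{M(z_i,y_j),H\}$. By (1),
$$M(z_i,y_j)\le m_{ij}\exp\big((\tfrac12|y_j|^2-\eta\log n)_+\big).$$
Apply $\frac12|y_j|^2\le|x|^2+|y_j-x|^2$ under an optimal coupling with $\gamma$. This gives
$$\sum_j(\tfrac12|y_j|^2-\eta\log n)_+\le n\int(|x|^2-\eta\log n)_+\,d\gamma+\mathcal T(y)=o(n).$$
So truncation changes the permanent by a factor $e^{o(n)}$.

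The superlevel sets of $M(z_i,\cdot)$ are ellipses, and $\int M(z_i,\cdot)\,d\gamma=1$. Integrating (ii) over the levels in $[0,H]$ gives
$$\sum_jm_{ij}\le(1+\eta)n+n^{1-\eta}.$$
Let $k=\lceil((1+\eta)n+n^{1-\eta})/H\rceil$, which tends to infinity. Each row of $(m_{ij}/H)$ is a convex combination of zero-one vectors with at most $k$ ones. The permanent is linear in each row, so thm. (4c) and Stirling's formula give
$$\frac{\operatorname{per}(m_{ij})}{n!}\le\frac{H^n(k!)^{n/k}}{n!}=(1+\eta+o(1))^n.$$
Hence $\log K_f(Q)\le2\eta n$. In this case $D\ge(1-q^2)^{-1/2}\ge n^{1/5}$, so $\frac12d\log D\ge\alpha n/10\ge2\eta n$.

*Case 3: $q>1-d^{-1/2}$ and $D>n^{1-3\eta}$.* Here
$$K_f(Q)\le\|f\|_\infty\le n^{(1-\epsilon)d}\le D^{(1-\epsilon/2)d}.$$

The result follows from lem. (11). ∎

### 4.5 Empty Bands

Consider a circle of center $z$ and radius $t$, where either $z=(0,0)$ and $t<1$, or $z=(\frac12,\frac12-t)$ and $t\ge1$. Let $\Gamma$ be its intersection with $\mathcal B$, and let $L$ be the length of $\Gamma$. The *band* of width $r$ is
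$$T=\{u\in\mathcal B:\ \big||u-z|-t\big|\le r/2\}.$$
No edge of length at most $r$ joins its two sides.

Curvature matters here. A horizontal band involves only one column of $W$, and so uses only half of the available parameters.

**Proposition 13.** *Fix $\Gamma$ and $\epsilon\in(0,1]$. Suppose $d\to\infty$, $r\to0$ and $nLr\le(2-\epsilon)d\log(1/r)$. Let $F_n\subset\mathcal B^n$ satisfy $|F_n|\le e^{-cn}$. Then w.h.p. some image has no point in $T$ and does not belong to $F_n$.*

**Proof.** Let $S=\Psi^{-1}(T)$ and $\tau=\gamma(S)=(1+o(1))Lr$. Hölder's inequality gives $\int_S|y|\,d\gamma\le C\tau^{0.9}$. Fix a disc disjoint from $S$. Let $v$ be affine on that disc and zero elsewhere, with the same $\gamma$-moments of orders $0$ and $1$ as $1_S$. Then $|v|\le C\tau^{0.9}$.

The function $g=1-1_S+v$ is a probability density that vanishes on $S$. The product density $f(y)=\prod_ig(y_i)$ is at most $e^{o(n)}$, so it gives vanishing mass to $\Psi^{-1}(F_n)$. It remains to verify (3). We have $\log K_f(Q)\le n\chi(Q)$, where
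$$\chi(Q)=\mathbf E[(g-1)(Y_1)\,(g-1)(Y_1')]=\mathbf P(Y_1,Y_1'\in S)+O(\tau^{1.8}).$$

*Case 1: $D\le\tau^{-1/2}$.* The curve $\Gamma$ meets $\partial\mathcal B$ transversally. So the part of $T$ outside $[\tau^{0.1},1-\tau^{0.1}]^2$ has area $O(\tau^{1.1})$. On the preimage of the remaining part, $e^{|y|^2/2}\le\tau^{-0.2}$. By (1),
$$\chi(Q)\le C\tau^{1.1}+D\tau^{1.8}\le C\tau^{1.1}.$$
Since $n\tau^{1.1}=o(d)$, this suffices for $\|Q\|>\frac12$.

The function $g-1$ has no Hermite components of degree $0$ or $1$. For $\|Q\|\le\frac12$, (2) therefore gives $\chi(Q)\le4\|Q\|^2\chi(\frac12\mathrm{Id})$. Hence $n\chi(Q)\le o(d)\|Q\|^2$.

*Case 2: $\tau^{-1/2}<D\le\tau^{-(2-\epsilon/2)}$.* Given $Y_1$, the covariance of $Y_1'$ has determinant $D^{-2}$. In one eigendirection $e$, the standard deviation is thus at least $D^{-1/2}\ge\tau^{1-\epsilon/4}$. A set that meets every line parallel to $e$ in length $O(\tau)$ has conditional probability $O(\tau^{\epsilon/4})$.

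The curve $\Psi^{-1}(\Gamma)$ is connected and analytic. It has a horizontal asymptote and is not horizontal, so it is not a line. Its tangent direction therefore has an atomless law under the arclength of $\Gamma$.

Fix $\zeta>0$. Cut the curve into two end pieces and finitely many short compact arcs. This can be done so that, for some $\zeta'>0$ and every $e$, the arcs whose tangents all make an angle at least $\zeta'$ with $e$ account for all but $\zeta L$ of the length of $\Gamma$.

Each such arc is a Lipschitz graph over $e^\perp$, with a constant independent of $e$. The corresponding piece of $S$ lies within distance $C_\zeta\tau$ of it. That piece therefore meets lines parallel to $e$ in length $O_\zeta(\tau)$. The other pieces have total measure at most $(\zeta+o(1))\tau$. Consequently,
$$\mathbf P(Y_1,Y_1'\in S)\le(\zeta+o(1))\tau+C_\zeta\tau^{1+\epsilon/4}.$$
As $\zeta$ is arbitrary, $n\chi(Q)\le o(n\tau)=o(d\log D)$.

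*Case 3: $D>\tau^{-(2-\epsilon/2)}$.* Here
$$n\chi(Q)\le(1+o(1))n\tau\le\frac{2-\epsilon+o(1)}{2-\epsilon/2}\,d\log D.$$

The result follows from lem. (11). ∎

## 5. Extreme Images: Sharp Threshold and Critical Radius Calculations

### 5.1 The Largest Radius

**Proof (Theorem 5).** (a) Suppose $d=o(\sqrt n/\log n)$. Any fixed image shows that $\sqrt nR^+\ge a_\rho-o(1)$ w.h.p. For the upper bound, monotonicity allows us to assume $d\ge n^{1/4}$. Then thm. (4a) and cor. (10a) apply to all $a'>a>a_\rho$.

Otherwise, by passing to a subsequence and decreasing $d$, we may take $d=\lceil c\sqrt n/\log n\rceil$. Let $r=2a_\rho/\sqrt n$. A sufficiently small fixed quarter circle satisfies the hypothesis of prop. (13). Let $x\in(0,\frac14)$ be the area it cuts off. By continuity, choose $a\in(a_\rho,2a_\rho)$ with $(1-x)\theta(a)<\rho$.

Let $F_n$ be the event that some component at radius $a/\sqrt n$ has at least $\rho n$ points on one side of $\Gamma$. By lem. (16), $|F_n|\le e^{-cn}$. An image outside $F_n$ with an empty band has $R>a/\sqrt n$. By prop. (13), such an image exists w.h.p.

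(b) Write $r_*=2d\log(n/d)/(In)$. Then $r_*\to0$, $nr_*^2\to\infty$ and $\log(1/r_*)\sim\log(n/d)$. Fix a small $\epsilon>0$.

Choose $\Gamma$ of length at most $(1+\epsilon)I$ so that both sides have area less than $\rho$. If $I<1$, use a quarter circle enclosing area slightly more than $1-\rho$. If $I=1$, use the second family with $t$ large. Apply prop. (13) with $r=(1-2\epsilon)r_*$, taking $F_n$ to be the event that one side has at least $\rho n$ points. This gives $R^+>(1-2\epsilon)r_*$ w.h.p.

For the upper bound, let $r=(1+\epsilon)r_*$ and $B=\{R>r\}$. A configuration in $B$ splits into two classes at distance more than $r$, each with at least $\min\{1-\rho,\frac13\}n$ points. Indeed, one class can be the largest component if that has at least $n/3$ points. Otherwise, collect components until their total first reaches $n/3$.

Take $\delta=r/\log(1/r)$ and $\lambda^2=4\log(1/r)$ in lem. (9). Then $n\delta^2=o(d)$, $\lambda\delta=o(r)$, and at most $4nr^4$ points are moved arbitrarily. We may therefore take $B^+$ to be the event of lem. (17). For small $\eta$, that lemma gives
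$$|B^+|\le e^{-(I-C\eta)nr}\le\delta^{(2+\epsilon)d}.$$
Hence $R^+\le r$ w.h.p. ∎

### 5.2 The Smallest Radius

The event $\{\sqrt nR\le a\}$ need not satisfy the hypotheses of thm. (12). The next result finds an evenly spread part of it with almost the same exponential rate.

**Proposition 14.** *Suppose $\mathbf P(\sqrt NR_N\le a)\ge e^{-\beta N}$ for infinitely many $N$, and let $\eta>0$. For all large $n$, there is a relabeling-invariant set $A_n$ with $\gamma_n(A_n)\ge e^{-(\beta+\eta)n}$ whose members satisfy condition* (ii) *of thm.* (12) *and*
$$\sqrt nR(\Psi(y))\le a,\qquad\mathcal T(y)\le C\sqrt n/\log n.$$

**Proof.** We construct a random configuration that has these three properties w.h.p. and has density at most $e^{(\beta+\eta/2)n}$. Here *density* means the density of the randomly labeled configuration with respect to independent uniform points. The set of all configurations with the three properties then serves as $A_n$.

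*Construction.* Choose a large integer $k$, and then a much larger $N$ as in the hypothesis. Put
$$p=\lceil3\sqrt N/a\rceil,\qquad w=2k(k+6)p,\qquad b=k^2N+w,$$
$$m=\lfloor\sqrt{n/b}\rfloor,\qquad h=\frac1{m+4},\qquad\ell=\frac h{k+1},\qquad r=\frac{a\ell}{\sqrt N}.$$
Since $w=O_k(\sqrt N)$, we may assume $b<(k+1)^2N$. Then $\sqrt n\,r\le a$ for large $n$.

Divide a square of side $\ell$ into $p^2$ *pixels*, and place $N$ uniform points in it. For some pixel, with probability at least $p^{-2}e^{-\beta N}$, there is a component at radius $r$ that has at least $\rho N$ points and visits that pixel. Mark this pixel. A *block* is a sample conditioned on this event.

Divide $\mathcal B$ into cells of side $h$. Independently in each of the central $m^2$ cells, do the following.

1. Place a $k\times k$ array of independent blocks, offset from the lower left corner of the cell by a uniform vector in $[0,\ell]^2$.
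2. Through each row and each column of marked pixels, lay a *wire* of $(k+6)p$ consecutive pixels, extending $3\ell$ beyond the array at both ends.
3. For each wire, put one uniform point in each of its pixels.

This uses $m^2b$ points, all in $[h,1-h]^2$. Place the remaining $O(\sqrt n)$ points uniformly in $\mathcal B$.

*Connectivity.* Points in touching pixels are within distance $3\ell/p\le r$. Each row wire crosses each column wire of its own cell. The extensions make the wires of adjacent cells cross as well. So one component contains all wires and the large component of every block. Its size is at least
$$m^2(\rho k^2N+w)=\rho m^2b+(1-\rho)wm^2\ge\rho n$$
for large $n$.

*Density.* Condition on the offsets. Density bounds multiply under independent superposition. If each of $j$ disjoint sets of area $A$ receives $i$ uniform points, the resulting density is at most
$$\frac{(i!)^j}{(ij)!\,A^{ij}}\le(ei)^j(jA)^{-ij}.\tag{4}$$
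For the blocks, take $i=N$, $j=m^2k^2$ and $A=\ell^2$. Conditioning adds a factor $(p^2e^{\beta N})^j$. Since $jA\to k^2/(k+1)^2$, the logarithm of their density is at most
$$n\Big(\beta+\frac2k+\frac{\log(eNp^2)}N+o(1)\Big).$$

The wire points form $w$ groups, each containing the corresponding point from every cell. The pixels within a group are disjoint. By (4) with $i=1$, these groups add at most
$$wm^2\log\big(3(k+1)^2p^2\big)=n\,O_k(N^{-1/2}\log N).$$
The total is at most $(\beta+\eta/2)n$ for suitable $k$ and $N$. Averaging over the offsets preserves the bound.

*Ellipses.* The offsets are uniform over a full period of the array, so the block points have intensity at most $N/\ell^2$. The wire points have intensity at most $9w/\ell^2$. The total intensity is therefore at most
$$(1+o(1))(1+9w/N)(1+1/k)^2n\le(1+\eta/2)n.$$
For a fixed $E'\subset\mathbb R^2$, the number of points in $\Psi(E')$ is a sum of independent variables in $[0,b]$. By Chernoff's bound, it exceeds $(1+\eta)n\gamma(E')+\frac12n^\eta$ with probability at most $e^{-cn^\eta}$.

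It now suffices to find polynomially many sets such that every ellipse $E$ lies in one of them, $E'$, with $\gamma(E'\setminus E)\le1/n$. Write $E=\{P\ge0\}$, where $P$ is a quadratic whose coefficient vector has norm one. Round the coefficients to multiples of $n^{-6}$ to obtain $P'$, and set
$$E'=\{P'\ge-6n^{-4}\}\cup\{|y|>n\}.$$
Then $E\subset E'$ and $E'\setminus E\subset\{|P|\le12n^{-4}\}\cup\{|y|>n\}$. The last set has measure $O(n^{-2})$, by the Carbery–Wright bound $\gamma(|P|\le t)\le C\sqrt t$ [5].

*Transport.* Pair the $m^2$ central cells, in their natural order, with the squares of the $m\times m$ subdivision of $\mathcal B$. Spread the $b$ points of each cell uniformly over its partner. This moves mass a distance $O(h)$, starting from $[h,1-h]^2$. By lem. (18), the cost in Gaussian coordinates is $O(nh/\log(1/h))=O(\sqrt n/\log n)$. The remaining points have expected cost $O(\log^2n)$ by thm. (4b), and the two costs add. ∎

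**Proof (Theorem 6).** First define $J(a)$ as the lower limit of $-\frac1n\log\mathbf P(\sqrt nR_n\le a)$. It vanishes for $a>a_\rho$, and is positive for $a<a_\rho$ by lem. (16). For $a<a'$, shrinking configurations by the factor $a/a'$ gives
$$J(a')\le J(a)\le J(a')+2\log(a'/a).$$
So $J$ is finite and continuous, with $J(a_\rho)=0$. Applying prop. (14) with $\beta\downarrow J(a)$ and $\eta\downarrow0$ shows that the lower limit is a limit.

By monotonicity in $d$, it suffices to treat $d\sim(1\pm\epsilon)J(a)n/\log n$. For the minus sign, continuity gives an $a'>a$ to which cor. (10b) applies.

For the plus sign, choose $\epsilon'>0$ with $(1-\epsilon')(1+\epsilon)>1$. Take $\beta>J(a)$ close to $J(a)$, and $\eta$ small. The sets of prop. (14) then satisfy $\gamma_n(A_n)\ge n^{-(1-\epsilon')d}$. They satisfy (i) because $\sqrt n/\log n=o(\sqrt d)$. By thm. (12), w.h.p. some image has $\sqrt nR\le a$.

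The last assertion follows because $J(a)>0$ for $a<a_\rho$ and $J(a)\to0$ as $a\uparrow a_\rho$. ∎

### 5.3 Proportional Dimension

**Proof (Theorem 7).** Let $j=\lceil\rho n\rceil$. If $d\ge j+2$, a frame orthogonal to $X_1,\dots,X_j$ gives $R^-=0$. Assume now that $d/n\to\kappa\in(0,\rho)$. Write $r=n^{-s}$ with $s>\frac12$.

*Excluding small radii.* Counting trees on $j$ vertices gives
$$\mathbf P(R_n\le2r)\le2^nj^{j-2}(4\pi r^2)^{j-1}=n^{-(\rho(2s-1)+o(1))n}.$$
Apply lem. (9) with $\delta=r/\log n$ and $\lambda^2=2\log n$. It gives $R^->r$ w.h.p. whenever $\rho(2s-1)>2s\kappa$, that is, whenever $s>\rho/(2(\rho-\kappa))$.

If $s>1$, take $\delta=nr/\log n$ instead. When $R\le r$, some point has $j$ points within distance $nr$, counting itself. The same event with distance $2nr$ has probability at most
$$n2^n(4\pi n^2r^2)^{j-1}=\delta^{(2\rho+o(1))n}.$$
Since $\kappa<\rho$, lem. (9) again gives $R^->r$ w.h.p.

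*Realizing small radii.* Suppose $\frac12<s<1$ and $\rho(2s-1)<2s\kappa$. Choose $\rho'\in(\rho,1)$ satisfying the same inequality. Put $k=\lfloor\rho'n\rfloor$ and $h=n^{s-1}\log^2n$.

Around each point of $h\mathbb Z^2$, draw the annulus with radii $h/2-r$ and $h/2$. Neighboring annuli touch. Let $g$ be the indicator of their union, scaled to have mean one over a period. Then $\int g\,d\gamma=1+O(n^{-2})$. Let $f$ be the density proportional to $\prod_{i\le k}g(y_i)$.

Fix an axis-parallel square of Gaussian measure greater than $\rho/\rho'$. Cut the annuli centered in it into sectors of length comparable to $r$. Under $f$, each sector expects at least $cnrh=c\log^2n$ points. So w.h.p. every sector is occupied, and together they contain at least $\rho n$ points. On this event $R(\Psi(y))\le Cr$. It remains to verify (3).

Write $g(y)=\sum_{\xi\in\mathbb Z^2}c_\xi e^{2\pi i\xi\cdot y/h}$. The Fourier transforms of a circle and a disc decay like $|\xi|^{-1/2}$ and $|\xi|^{-3/2}$. With Parseval's identity, this gives
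$$|c_\xi|^2\le C\min\{|\xi|^{-1},(h/r)^2|\xi|^{-3}\},\qquad\sum_\xi|c_\xi|^2\le Ch/r.$$

Let $K_1(Q)=\mathbf E[g(Y_1)g(Y_1')]$. If $Q=U\Lambda V^T$ is a singular value decomposition, then
$$K_1(Q)^2\le K_1(U\Lambda U^T)\,K_1(V\Lambda V^T).$$
To see this, realize $Y_1,Y_1'$ as conditionally independent given $Z\sim\gamma$, with means $U\Lambda^{1/2}Z$ and $V\Lambda^{1/2}Z$, and apply Cauchy–Schwarz. We may therefore assume that $Q$ is positive semidefinite.

In that case $\operatorname{Var}(\xi\cdot Y_1-\xi'\cdot Y_1')\ge\frac12|\xi-\xi'|^2$. The terms with $\xi\ne\xi'$ total $O((h/r)e^{-c/h^2})$, so
$$K_1(Q)=\sum_\xi|c_\xi|^2\exp\big(-4\pi^2\xi^T(\mathrm{Id}-Q)\xi/h^2\big)+O(n^{-2}).$$
If $\|Q\|\le1-h$, this is $1+O(n^{-2})$, and (3) holds.

Otherwise $D\ge(2h)^{-1/2}$, so $x=\log D/\log n$ is bounded away from zero. The matrix $\mathrm{Id}-Q$ has an eigenvalue at least $1/(2D)$. The exponential factors in a dyadic shell $|\xi|\asymp t$ therefore sum to at most $Ct(1+h\sqrt D)$. Summing over shells,
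$$K_1(Q)\le C\min\{(1+h\sqrt D)\log n,\ h/r\}.$$
It follows that
$$\frac{\log K_1(Q)}{\log n}\le\min\{(x/2+s-1)_+,\,2s-1\}+o(1)\le\frac{2s-1}{2s}\,x+o(1),$$
where the last step uses convexity on $0\le x\le2s$. Since $\log K_f\le k\log K_1+o(1)$ and $\rho'(2s-1)/(2s)<\kappa$, (3) holds. By lem. (11), $R^-\le Cr$ w.h.p. ∎

## 6. Conclusions

For Gaussian noise, the critical connectivity radius is asymptotically independent of the projection exactly when $d=o(\sqrt n/\log n)$. In higher dimension, a search over projections produces separated segments in data that have no structure. Lowering the radius by a constant factor requires $d$ of order $n/\log n$. Both effects precede any change in the limiting histogram.

We have not determined the limit of $\sqrt nR^+$ when $d\log n/\sqrt n$ tends to a positive constant, or a closed form for $J$. The proofs show that the extreme images exist, and give no efficient way of finding them.

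## 7. Appendix

### 7.1 Graph

**Lemma 15.** *If $\theta(a)>0$ and $a'>a$, then $\theta(a')>\theta(a)$.*

**Proof.** Let $\Delta(z)$ be the distance from $z$ to the set of Poisson points in infinite components at radius $a$. Then $\theta(a)=\mathbf P(\Delta(0)\le a)$ and $\theta(a')\ge\mathbf P(\Delta(0)\le a')$. Almost surely, $\Delta$ is continuous, has zeros and is unbounded. So $\{a<\Delta<a'\}$ is a nonempty open set. By stationarity, it contains the origin with positive probability. ∎

**Lemma 16.** *Let $S$ be $\mathcal B$ or one side of a curve $\Gamma$, and suppose $|S|\theta(a)<\rho$. For $n$ uniform points and large $n$, the probability that some component at radius $a/\sqrt n$ has at least $\rho n$ points in $S$ is at most $e^{-cn}$.*

**Proof.** Let $N_k$ count the points of $S$ in components with more than $k$ points. By local convergence to the Poisson process,
$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbf EN_k/n=|S|\theta(a).$$
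Fix $k$ for which the inner limit is less than $\rho$. A point is adjacent to at most five components of the other points. Moving one point thus changes $N_k$ by $O(k)$, and the bounded differences inequality applies. ∎

### 7.2 Probability of Separation

**Lemma 17.** *Let $r\to0$ with $nr^2\to\infty$, let $x=\min\{1-\rho,\frac13\}$, and fix a small $\eta>0$. Consider the event that, after deleting at most $4nr^4$ of $n$ uniform points, the rest split into two classes of at least $(x-\eta)n$ points each, at distance at least $(1-\eta)r$. For large $n$, its probability is at most $e^{-(I-C\eta)nr}$, where $C$ depends only on $\rho$.*

**Proof.** Divide $\mathcal B$ into closed square cells of side $s\in[\eta r/2,\eta r]$. Except with probability $2^{1/s^2}e^{-2\eta^2n}=e^{-\Omega(n)}$, every union $U$ of cells contains at most $n(|U|+\eta)$ points. Assume this holds.

Let $U_1,U_2$ be the unions of the cells occupied by the two classes. Their areas are at least $x-2\eta$, and their distance is at least $r'=(1-4\eta)r$. A *hole* is a connected component of the union of the other cells.

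If $r\le n^{-1/2}\log n$, call a hole *small* when it has at most $\log^2n$ cells. In this range $4nr^4<1$, so nothing is deleted and holes contain no points. For larger $r$, no hole is called small. Let $F$ be the union of the bounding boxes of the small holes, and let $Z$ be the union of the other holes.

*Step 1: $|F|\le\eta$, except with probability $e^{-\omega(nr)}$.* Only $r\le n^{-1/2}\log n$ needs attention. Let $V$ be the sum of the squared cell counts of the small holes, so that $|F|\le s^2V$. Put $t=\log^{-2}n$, and expand
$$e^{tV}=\prod\big(1+(e^{ti^2}-1)\big),$$
where $i$ runs over the sizes of the small holes. For these sizes, $e^{ti^2}-1\le ti^2e^i$.

There are at most $s^{-2}C^i$ connected sets of $i$ cells. Any $j$ given cells are empty with probability at most $e^{-ns^2j}$. Hence
$$\log\mathbf Ee^{tV}\le ts^{-2}\sum_{i\ge1}i^2\big(Ce^{1-ns^2}\big)^i=o(t/s^2).$$
By Markov's inequality, $\mathbf P(|F|>\eta)\le e^{-\eta t/(2s^2)}$. Finally, $t/s^2\ge n/\log^4n\gg nr$.

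*Step 2: if $|F|\le\eta$, then $|Z|\ge I'r$ with $I'=I-O(\eta)$.* Let $\psi(u)$ be the infimum, over paths in $\mathcal B$ from $U_1\setminus F$ to $u$, of the length spent in $Z$. This function is $1$-Lipschitz and locally constant off $Z$. We claim that $\psi\ge r'$ on $U_2\setminus F$.

Take a path from $U_1\setminus F$ to $U_2\setminus F$, and a small hole $H$. The complement of the bounding box of $H$ is connected. So both endpoints lie in one component $O$ of $\mathcal B\setminus H$. By unicoherence of the square, the relative boundary of $O$ is connected. It consists of cell edges lying in $H\cap(U_1\cup U_2)$, and so it misses $Z$.

Reroute the path along this boundary between its first and last visits to it. Do this for each small hole in turn. The new path lies in $U_1\cup U_2\cup Z$ and spends no more length in $Z$. Between its last visit to $U_1$ and its next visit to $U_2$, it travels at least $r'$ inside $Z$. This proves the claim.

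For $0<v<r'$, both $\{\psi<v\}$ and its complement have area at least $x-3\eta$. The coarea formula and thm. (4d) give
$$|Z|\ge\int_{\mathcal B}|\nabla\psi|\ge r'\min\{1,\sqrt{\pi(x-3\eta)}\}=(I-O(\eta))r.$$

*Step 3: counting.* Suppose $r\le n^{-1/2}\log n$. Each hole in $Z$ has $i>\log^2n$ cells, so its location factor $s^{-2}$ is at most $e^i$. There are therefore at most $C^j$ possible sets $Z$ with $j$ cells. The probability that one with area at least $I'r$ is empty is at most
$$\sum_{j\ge I'r/s^2}(Ce^{-ns^2})^j=e^{-(I'-o(1))nr}.$$

Suppose instead $r>n^{-1/2}\log n$. Some $j=\lceil I'r/s^2\rceil$ cells together contain at most $4nr^4$ points. There are at most $s^{-2j}=e^{o(nr)}$ choices of these cells. By the binomial lower tail bound, each choice has probability at most $e^{-(I'-o(1))nr}$. ∎

### 7.3 Gaussian Quantiles

**Lemma 18.** *Fix $C_0\ge1$, and let*
$$\omega(u)=\sup\{|\Phi^{-1}(u)-\Phi^{-1}(v)|:\ v\in[h,1-h],\ |u-v|\le C_0h\}.$$
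*Then $\int_0^1\omega^2=O(h/\log(1/h))$ as $h\to0$.*

**Proof.** By symmetry, consider $u\le\frac12$. The Gaussian tail estimate gives
$$(\Phi^{-1})'(u)\le\frac{C}{u\sqrt{\log(1/u)}}\qquad\text{on }(0,\tfrac34].$$
Every admissible $v$ satisfies $v\ge u/(C_0+1)$, so $|\log(u/v)|\le\log(1+Ch/u)$. For $u\le\sqrt h$, it follows that
$$\omega(u)^2\le\frac{C\log^2(1+Ch/u)}{\log(1/h)},$$
which has integral $O(h/\log(1/h))$. For $\sqrt h\le u\le\frac12$, we have $\omega(u)\le Ch/u$, which contributes $O(h^{3/2})$. ∎

## References

[1] H. Bauke and S. Mertens. Universality in the level statistics of disordered systems. *Phys. Rev. E* 70 (2004).

[2] P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115 (2018).

[3] L. M. Brégman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14 (1973).

[4] H. Brezis and A. Bruckstein. A sharp relative isoperimetric inequality for the square. *C. R. Math.* 359 (2021).

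[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[6] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12 (1984).

[7] M. L. Eaton. *Group Invariance Applications in Statistics.* IMS, 1989.

[8] J. H. Friedman and J. W. Tukey. A projection pursuit algorithm for exploratory data analysis. *IEEE Trans. Comput.* C-23 (1974).

[9] A. Goel, S. Rai and B. Krishnamachari. Monotone properties of random geometric graphs have sharp thresholds. *Ann. Appl. Probab.* 15 (2005).

[10] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[11] B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

[12] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

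[13] B. Klartag and G. V. Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. In *Geometric Aspects of Functional Analysis*, Springer, 2020.

[14] U. Laa and D. Cook. Using tours to visually investigate properties of new projection pursuit indexes with application to problems in physics. arXiv:1902.00181.

[15] M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457 (2017).

[16] R. Meester and R. Roy. *Continuum Percolation.* Cambridge University Press, 1996.

[17] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

[18] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

[19] R. A. Murphy. A critical connectivity radius for segmenting randomly-generated, high dimensional data points. arXiv preprint, 2016.

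[20] M. D. Penrose. *Random Geometric Graphs.* Oxford University Press, 2003.

[21] M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28 (1996).

[22] G. W. Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra* 51 (2003).

[23] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109 (1997).
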